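# Hölder Separability of Monotone Set Functions: Exact Exponents and Limits of Sum Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone set function tests whether $S\subseteq T$ by comparing $F(S)$ with $F(T)$. Sarangi, Sverdlov, Dym and De measure the stability of this test by a Hölder exponent, where smaller is better. For multisets of at most $k$ points in $\mathbb R^d$, they obtain exponent $2$ for hat activations and $(d+3)2^k$ for one ReLU layer on the sphere. They leave the exponent of deeper ReLU networks undetermined. We show that the exact values are $2$, $\min\{k,d\}+3$ and $3$. We then ask for guarantees that are uniform in the cardinality, and find that the ranking changes. Hat features have no finite exponent, and one ReLU layer on the sphere has exponent $d+3$. A deeper ReLU network has exponent $d+2$ or $\infty$, according to an explicit condition on its widths. The best exponent of any Lipschitz sum-pooling model on the ball is $d+1$. Finally, we determine up to a logarithm how many neurons one ReLU layer needs when its weights are chosen freely.

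## 1 Introduction

In set containment search, multisets are mapped to vectors, and a query $S$ is declared to be contained in a target $T$ when $F(S)\le F(T)$ in every coordinate. Sarangi et al. [1] showed that on an infinite ground set, no finite-dimensional $F$ makes this test exact. Their model MASNet sums non-negative features over the elements of a multiset, in the style of DeepSets [2]. It never rejects a true subset, so its quality depends on how strongly it rejects non-subsets.

**Hölder separability.** To quantify this, [1] uses the cost $d_{\rm as}(S,T)$ of the cheapest matching of $S$ into $T$. A random model is *lower Hölder separable with exponent $\lambda$* if the expected violation of $F(S)\le F(T)$ is at least a constant times $d_{\rm as}(S,T)^\lambda$.

**Motivation for exact exponents.** Upper bounds on $\lambda$ alone cannot show that one architecture is better than another. For the multilayer ReLU variant, which is usually the most accurate in the experiments of [1], no exponent is given at all. Moreover, the constants in [1] deteriorate rapidly with the cardinality $k$, while the targets in its experiments have up to $1024$ points.

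**Related works.** The asymmetric theory is due to [1], and is also presented in [3]. We know of no later improvement of its exponents. Hölder stability in expectation was introduced by Davidson and Dym [4] for the symmetric Wasserstein distance. There, one ReLU layer has exponent $2$ for first moments, regardless of $k$ and $d$.

Several of our tools have earlier sources. Our hard pairs extend the $\pm\epsilon$ example of [4] and the midpoint example of [1]. The estimate $r^{d+3}$ for spherical caps of radius $r$ already appears in [1, Appendix B.3], where the factor $2^k$ is lost in locating a suitable cap. Lemma 5 is a one-sided counterpart of the multiscale bounds for earth mover's distance of Charikar [5], Indyk and Thaper [6], and Leeb and Coifman [7]. The level set argument for narrow networks is due to Hanin and Sellke [8]; see also [9].

**Summary of our goal.** We ask three questions. **(1)** What are the exact exponents of the MASNet models? **(2)** Which guarantees survive for unbounded cardinality, and how much better could other features be? **(3)** Can training remove the losses seen at initialization?

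### 1.1 Main Results

**Exact exponents.** Table 1 gives the exponents in both regimes. Hats are better than deep ReLU networks for bounded cardinality. For unbounded cardinality the order is reversed, provided the ReLU network is wide enough.

| Model | Ground set | Bound in [1] | Cardinality $\le k$ | Any cardinality |
|---|---|---|---|---|
| Hat | ball | $2$ | $2$ | $\infty$ |
| One-layer ReLU | sphere | $(d+3)2^k$ | $\min\{k,d\}+3$ | $d+3$ |
| Deep ReLU, first width $>d$ | ball | none | $3$ | $d+2$ |
| Deep ReLU, all widths in $[2,d]$ | ball | none | $3$ | $\infty$ |

*Table 1: Exact exponents for $k,d\ge2$. Theorems 3 and 6 cover all other choices of widths.*

**The limit of sum pooling.** On the ball, no distribution of non-negative features with integrable Lipschitz constant has a cardinality-free exponent below $d+1$. This value is sharp (Theorem 4).

**Freely chosen weights.** To reject all pairs with $d_{\rm as}\ge\epsilon$, one ReLU layer on the sphere needs $\epsilon^{-\min\{k+1,d-1\}}$ neurons, up to a logarithm. Two layers need only $O(1/\epsilon)$ (Theorem 7).

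## 2 Exact exponents for bounded cardinality

**Notation.** Throughout, $d\ge2$ and $[t]_+=\max\{t,0\}$. The ground set $V$ is the closed unit ball $\mathbb B^d$ or the unit sphere $\mathbb S^{d-1}$. A *pair* $(S,T)$ consists of finite multisets in $V$ with $1\le|S|\le|T|$. Its asymmetric distance is
$$d_{\rm as}(S,T)=\min_{\tau:S\to T\text{ injective}}\ \sum_{x\in S}\|x-\tau(x)\|,$$
where repeated elements count as distinct. Constants hidden by $\lesssim$ and $\gtrsim$ depend only on the model, on $d$, and on $k$ when $k$ is finite.

**Proofs.** The main text gives the ideas. Complete proofs are in Appendix A.

### 2.1 Prologue: the exponent and the models

A *model* is a random continuous feature $g:V\to[0,\infty)$. We put
$$F(S)=\sum_{x\in S}g(x),\qquad \Phi(S,T)=\mathbb E\,[F(S)-F(T)]_+ .$$
With $m$ identically distributed output coordinates, the expected $\ell_1$ violation used in [1] is $m\Phi$. It therefore suffices to study one coordinate.

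**Definition 1 (Hölder exponent).** Let $2\le k\le\infty$. An exponent $\lambda>0$ is *valid* if there is $C>0$ such that
$$\frac{\Phi(S,T)}{|S|}\ \ge\ C\left(\frac{d_{\rm as}(S,T)}{|S|}\right)^{\lambda}\qquad\text{for all pairs with }|T|\le k .$$
We write $\lambda_k$ for the infimum of the valid exponents, with $\inf\emptyset=\infty$.

For finite $k$, the factors $|S|$ can be absorbed into $C$, and this is the condition of [1]. For $k=\infty$ a normalization is necessary, since repeating every element $n$ times multiplies both $\Phi$ and $d_{\rm as}$ by $n$.

We study three models. The first two use the distributions of [1].

- **Hat**, on $\mathbb B^d$. Here $g(y)=\sigma((a\cdot y+b)/c)$, where $a,b,c$ are independent and uniform on $\mathbb S^{d-1}$, $[-1,1]$ and $(0,2]$. The activation $\sigma\not\equiv0$ is non-negative, continuous, compactly supported, and piecewise linear with finitely many pieces.
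- **One-layer ReLU**, on $\mathbb S^{d-1}$. Here $g(y)=[a\cdot y+b]_+$, with $a,b$ as above.
- **Deep ReLU**, on $\mathbb B^d$. Here $g(y)=[h(y)+b]_+$, where $h$ is a fully connected ReLU network with at least one hidden layer and a linear scalar output. All weights and biases, including $b$, are independent non-degenerate Gaussians.

We call an architecture **$p$-wide** if some hidden layer has more than $p$ neurons and every earlier hidden layer has at least $p$. In particular, $1$-wide means that some hidden layer has at least two neurons.

Every finite exponent in Theorems 2, 3 and 6 is itself valid.

### 2.2 One ReLU layer on the sphere

**Theorem 2.** *For $2\le k<\infty$, the one-layer ReLU model has $\lambda_k=\min\{k,d\}+3$.*

**Proof idea.** Let $j=\min\{k,d\}$, and surround a point by $j$ points at distance $\epsilon$. A separating neuron must have $j-1$ coordinates of $a$ of size $O(\epsilon)$, and its bias must lie in an interval of length $\epsilon^2$. Its margin is then at most $\epsilon^2$.

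Conversely, every pair at distance $\epsilon$ has a cap of radius comparable to $\epsilon$ in which $S$ outnumbers $T$. We can tilt this cap in any direction orthogonal to the affine hull of $T$. At least half of these tilts preserve the violation.

### 2.3 Deeper ReLU networks and hats

It is suggested in [1] that two ReLU layers inherit the stability of hats by simulating them. They are indeed stable, but their exponent is larger by one, whatever the depth and width.

**Theorem 3.** *Let $2\le k<\infty$. The deep ReLU model has $\lambda_k=3$ if it is $1$-wide, and $\lambda_k=\infty$ otherwise. The hat model has $\lambda_k=2$.*

**Proof idea.** To separate a midpoint from two points at distance $\epsilon$, the network must bend between them. Its output bias must also fall in an interval of length $O(\epsilon)$, and its margin is $O(\epsilon)$. Each requirement costs one factor of $\epsilon$.

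## 3 Exact exponents for unbounded cardinality

The separating features in Theorem 3 are supported near a hyperplane that avoids the distant points of $T$. A large target leaves almost no room for such features.

### 3.1 A barrier for sum pooling

**Theorem 4.** *Let $V=\mathbb B^d$.*

1. *Every model with $\mathbb E\operatorname{Lip}(g)<\infty$ has $\lambda_\infty\ge d+1$.*
2. *Suppose $g=[h+b]_+$, where $h$ is any random function with $\mathbb E\operatorname{Lip}(h)^2<\infty$, and $b$ is independent of $h$ with bounded density. Then $\lambda_\infty\ge d+2$.*
3. *Let $g(y)=[v-\|y-z\|_1]_+$, where $z$ is uniform on $3\mathbb B^d$ and, independently, $v$ has density $1/(v\ln^2(e/v))$ on $(0,1]$. This two-layer ReLU feature has $\lambda_\infty=d+1$.*

**Proof idea.** Take $S=\{x\}$ and let $T$ fill the complement of the $\epsilon$-ball around $x$. A separating feature must be supported in that ball. It can therefore serve only one of about $\epsilon^{-d}$ choices of $x$.

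### 3.2 A one-sided multiscale inequality

To match this barrier we need a bound on $d_{\rm as}$ that does not charge for the unmatched part of $T$. Write $\mu=\sum_{x\in S}\delta_x-\sum_{y\in T}\delta_y$.

**Lemma 5.** *Let $X\supseteq V$ be $\mathbb R^d$ or $\mathbb S^{d-1}$. Let $(P_r)_{0<r\le1}$ be a measurable family of commuting Markov kernels on $X$, where $P_r$ moves mass by distance at most $2r$. Let $D(r)$ be the mass of the positive part of $P_r\mu$. Then for $0<\rho\le1/2$,*
$$d_{\rm as}(S,T)\le24\rho\,|S|+16\int_\rho^1D(r)\,dr. \tag{1}$$
*Consequently, for every $s\ge0$,*
$$\int_0^1r^sD(r)\,dr\ \ge\ \frac{|S|}{32\cdot48^s}\left(\frac{d_{\rm as}(S,T)}{|S|}\right)^{s+1}. \tag{2}$$

**Proof idea.** We approximate the dual potential of the matching problem from below at successive scales. All increments are then non-negative, so only positive parts of measures enter the estimate.

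### 3.3 The three models

**Theorem 6.**

1. *The one-layer ReLU model has $\lambda_\infty=d+3$. For $d\le k<\infty$, the best constant in the inequality $\Phi\ge C_k\,d_{\rm as}^{\,d+3}$ for pairs with $|T|\le k$ is $C_k=\Theta_d(k^{-(d+2)})$.*
2. *The deep ReLU model has $\lambda_\infty=d+2$ if it is $d$-wide, and $\lambda_\infty=\infty$ otherwise.*
3. *The hat model has $\lambda_\infty=\infty$. Indeed, for every $n\ge2$ there is a pair with $|S|=1$, $|T|=2n$, $d_{\rm as}=1$ and $\Phi\lesssim n^{-2}$.*

Thus a Gaussian network with one hidden layer of width $d+1$ already has the optimal exponent among all models in Theorem 4(2).

**Proof idea.** Spherical caps give commuting smoothing kernels. So do the translates of a pyramid, which a $d$-wide network produces with positive probability. In both cases Lemma 5 applies. For hats and narrow networks, every level set escapes to infinity, so a target surrounding the query must come close to it.

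## 4 Beyond random initialization

The stability guarantees of [1] concern random weights. We now allow arbitrary weights, which includes any outcome of training. Let $V=\mathbb S^{d-1}$ and $2\le k<\infty$. A list of features is *$\epsilon$-separating* if every pair with $|T|\le k$ and $d_{\rm as}(S,T)\ge\epsilon$ satisfies $F(S)>F(T)$ for some feature in the list.

**Theorem 7.** *Let $q=\min\{k+1,d-1\}$. As $\epsilon\to0$, the least size $m(\epsilon)$ of an $\epsilon$-separating list of features $[a\cdot y+b]_+$ satisfies*
$$\epsilon^{-q}\lesssim m(\epsilon)\lesssim\epsilon^{-q}\log(1/\epsilon).$$
*The logarithm can be omitted when $k\ge d-2$. When $k\le d-2$, independent random neurons attain the upper bound. In contrast, there is an $\epsilon$-separating two-layer ReLU network with $O(1/\epsilon)$ neurons.*

So for $k\le d-2$, training improves the dependence of the width on $\epsilon$ by at most a logarithm. A monotone map applied after pooling cannot help, because it preserves $F(S)\le F(T)$.

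## 5 Conclusion and Future Work

We determined the Hölder exponents of the hat and ReLU versions of MASNet, for bounded and unbounded cardinality. For bounded cardinality, a second ReLU layer removes the dependence of the exponent on $k$ and $d$. For unbounded cardinality, every Lipschitz sum-pooling model on the ball has an exponent that grows with $d$. It remains open how the behaviour of a deep network passes from exponent $3$ to exponent $d+2$ when $k$ grows with $1/\epsilon$.

## 6 Limitations

- We do not track how the constants depend on $d$ or on the architecture.
- The hat results concern one piecewise linear hat layer, and the positive results for deep networks use random biases.
- Theorem 7 leaves a logarithmic gap when $k<d-2$.

# Appendix

## A Proofs of the technical results

### A.1 Localizing a violation

**Lemma 8.** *Let $|T|\le k<\infty$, $0<\epsilon\le d_{\rm as}(S,T)$ and $0<\theta\le1/2$. There are $x\in S$ and*
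$$r\in\{\theta^{2i-1}\epsilon/(2k):1\le i\le2k^2\}$$
*with the following properties. Every point of $S$ and $T$ is either **near** (at distance at most $\theta r$ from $x$) or **far** (at distance at least $r/\theta$ from $x$). Moreover, $S$ has more near points than $T$, counted with multiplicity.*

*Proof.* Put $\rho_i=\theta^{2i}\epsilon/(2k)$. The points of $S$ and $T$ determine fewer than $2k^2$ distances. So for some $1\le i\le2k^2$, no distance lies in $(\rho_i,\rho_{i-1})$. Since $2\rho_i<\rho_{i-1}$, being within distance $\rho_i$ is an equivalence relation on these points.

If every class contained at least as many points of $T$ as of $S$, we would have $d_{\rm as}\le k\rho_i<\epsilon$. Hence some class has more points of $S$. Take $x\in S$ in that class and $r=\rho_i/\theta$. ∎

Since $\epsilon\le2k$, we have $r\le\theta$. For fixed $\theta$ we also have $r\gtrsim\epsilon$.

If $g\ge0$ vanishes at the far points of $T$, and $|g-v|\le v/(4k)$ at all near points for some $v>0$, then
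$$F(S)-F(T)\ge v-2k\cdot\frac v{4k}=\frac v2. \tag{3}$$

Finally, by a union bound we can fix $\kappa=\kappa(k,d)\in(0,1]$ such that, for any $x$ and $T$, a uniform $u\in\mathbb S^{d-1}$ satisfies
$$|u\cdot(y-x)|\ge\kappa\|y-x\|\quad\text{for all }y\in T \tag{4}$$
with probability at least $5/6$.

### A.2 Proof of Theorem 2

Let $j=\min\{k,d\}$, and let $\Pi_E$ denote orthogonal projection onto a subspace $E$.

**No exponent below $j+3$ is valid.** Fix $x\in\mathbb S^{d-1}$ and a subspace $U\subseteq x^\perp$ of dimension $j-1$. Let $u_1,\dots,u_j\in U$ be the unit vertices of a centered regular simplex. Its inradius is $1/(j-1)$, so $\max_i u_i\cdot z\ge\|z\|/(j-1)$ for $z\in U$. For small $\epsilon=2\sin(t/2)$, put
$$S=\{x\},\qquad T=\{y_1,\dots,y_j\},\qquad y_i=x\cos t+u_i\sin t .$$
Then $d_{\rm as}(S,T)=\epsilon$.

Suppose $\ell(y)=a\cdot y+b$, with $\|a\|=1$, satisfies $[\ell(x)]_+>\sum_i[\ell(y_i)]_+$. Then $\ell(x)>0$. Also $\ell(x)>\ell(y_i)$ for each $i$, which gives $a\cdot u_i<\tan(t/2)\le\epsilon$. Finally,
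$$\ell(x)>\sum_i\ell(y_i)=j\ell(x)-j\tfrac{\epsilon^2}2\,(a\cdot x).$$
Together these imply
$$\|\Pi_Ua\|\le j\epsilon,\qquad0<a\cdot x+b<\epsilon^2. \tag{5}$$
The density of $\Pi_Ua$ is bounded near $0$, so (5) has probability $\lesssim\epsilon^{j-1}\epsilon^2$. The margin is less than $\epsilon^2$. Hence $\Phi\lesssim\epsilon^{j+3}$.

**The exponent $j+3$ is valid.** We prove the following stronger statement for every pair with $|T|\le k$ and $d_{\rm as}\ge\epsilon>0$:
$$F(S)-F(T)\gtrsim\epsilon^2\quad\text{with probability}\ \gtrsim\epsilon^{j+1}. \tag{6}$$

Apply Lemma 8 with $\theta=1/(20k)$. Let $y_1$ be a point of $T$ closest to $x$. Let $E$ be the span of the projections onto $x^\perp$ of the vectors $y-y_1$, for $y\in T$. Then $\dim E\le j-1$, so the symmetric set
$$K=\{\xi\in x^\perp:\|\xi\|\le1/2,\ \|\Pi_E\xi\|\le r\}$$
has $(d-1)$-dimensional volume $\gtrsim r^{j-1}$. By symmetry, at least half of this volume lies in
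$$K^+=\Big\{\xi\in K:\sum_{x'\in S\text{ near}}\xi\cdot(x'-y_1)\ge0\Big\}.$$

For $\xi\in K^+$ and $v\in[r^2,2r^2]$, define on the sphere
$$\ell(y)=v-\tfrac12\|y-x\|^2+\xi\cdot(y-y_1)=(x+\xi)\cdot y+(v-1-\xi\cdot y_1).$$
For $y\in T$ we have $|\xi\cdot(y-y_1)|\le r\|y-y_1\|\le2r\|y-x\|$. A far point of $T$ has $\|y-x\|\ge40r$, so $\ell(y)<0$. A near point of $T$ has $\ell(y)\le v+2\theta r^2$. By the definition of $K^+$, the average of $\ell$ over the near points of $S$ is at least $v-\theta^2r^2/2$. Since $S$ has more near points than $T$,
$$\sum_{x'\in S}[\ell(x')]_+-\sum_{y\in T}[\ell(y)]_+\ \ge\ v-k\big(2\theta+\tfrac{\theta^2}2\big)r^2\ \ge\ \frac{r^2}2 .$$

Divide $\ell$ by $\|x+\xi\|\in[1,2]$ to obtain a neuron $(a,b)$ with $\|a\|=1$ and margin at least $r^2/4$. Its bias is negative, because $v-1+\tfrac12<0$. Its bias exceeds $-1$, because $\ell$ is positive somewhere on the sphere. The map $(\xi,v)\mapsto(a,b)$ is injective and has Jacobian $\|x+\xi\|^{-d-1}\ge2^{-d-1}$. These neurons therefore have probability $\gtrsim r^{j-1}r^2$, which proves (6). ∎

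### A.3 A normal form for deep networks

**Lemma 9.** *Consider a $p$-wide deep ReLU model, with $1\le p\le d$, and let $0<\eta\le1/2$. There is $C>0$ with the following property. For all orthonormal $u_1,\dots,u_p$, all $z_0\in\mathbb B^d$ and every pair $(S,T)$, there is a continuous $N:\mathbb R^d\to\mathbb R$ such that*
$$\Big|N(y)-\sum_{i=1}^p|u_i\cdot y|\Big|\le\eta\|y\|\quad\text{for all }y, \tag{7}$$
$$\Phi(S,T)\ge C\int_0^1\!\!\int_Z[F_{z,v}(S)-F_{z,v}(T)]_+\,dz\,dv. \tag{8}$$
*Here $F_{z,v}$ sums the feature $y\mapsto[v-N(y-z)]_+$, and $Z=(z_0+\operatorname{span}\{u_i\})\cap3\mathbb B^d$ carries $p$-dimensional Lebesgue measure.*

*Proof.* Take the layer in the definition of $p$-wide, and call its first $p$ neurons *special*. Let $\omega$ collect all parameters except the special biases and the output bias $b$.

We first choose a reference value $\omega_0$. Pretend that all other hidden neurons have the identity activation. Choose weights so that, up to additive constants:

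- the $i$-th special neuron receives $u_i\cdot y$;
- neuron $p+1$ of the same layer receives $\sum_iu_i\cdot y$;
- $h$ is the output of neuron $p+1$ minus twice the sum of the special outputs.

This is possible because every earlier layer has at least $p$ neurons. The weights can be bounded independently of the $u_i$.

Write $w_i\cdot y+\beta_i$ for the input of the $i$-th special neuron. Here $\beta_i$ is its bias shifted by a continuous function of $\omega$, and we use $\beta_i$ as the parameter. Now choose the non-special hidden biases, layer by layer, so that all non-special hidden neurons have input at least $1$ whenever $\|y\|\le3$ and $\max_i|\beta_i|\le6$. In this range their activations do act as the identity.

The reference values lie in a bounded set. By uniform continuity, these neurons remain active for all $\omega$ in a ball $\Omega$ around $\omega_0$, whose radius does not depend on the $u_i$. For $\omega\in\Omega$, and $y,\beta$ in the range above,
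$$h(y)=\gamma+w_0\cdot y-\sum_{i=1}^p\alpha_i[w_i\cdot y+\beta_i]_+ .$$
The coefficients $\gamma,w_0,\alpha_i,w_i$ are polynomials in $\omega$. At $\omega_0$ we have $w_0=\sum_iu_i$, $\alpha_i=2$ and $w_i=u_i$. Put
$$N(y)=\sum_{i=1}^p\alpha_i[w_i\cdot y]_+-w_0\cdot y .$$
Since $2[t]_+-t=|t|$, we can shrink the radius of $\Omega$ so that (7) holds. We can also ensure $\|w_i\|\le2$ for $1\le i\le p$ and $\det(w_i\cdot u_l)_{i,l=1}^p\ge1/2$. The Gaussian probability of $\Omega$ is bounded below independently of the $u_i$.

Fix $\omega\in\Omega$. For $z\in Z$ and $v\in[0,1]$, set $\beta_i=-w_i\cdot z$ and $b=v-\gamma-w_0\cdot z$. Then $g(y)=[v-N(y-z)]_+$ on $\mathbb B^d$. The affine map $(z,v)\mapsto(\beta,b)$ has Jacobian at least $1/2$ in absolute value. Its image lies in a fixed bounded set, on which the conditional Gaussian density of $(\beta,b)$ is bounded below.

Thus the conditional expected violation given $\omega$ is at least a constant times the integral in (8). Choosing $\omega\in\Omega$ at which this conditional expectation is at most its average over $\Omega$ proves the lemma. ∎

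### A.4 Proof of Theorem 3

**Deep ReLU: the exponent $3$ is valid.** Suppose the model is $1$-wide. Apply Lemma 8 with $\epsilon=d_{\rm as}>0$ and $\theta=\kappa/(20k)$, and choose $u$ satisfying (4). Apply Lemma 9 with $p=1$, $u_1=u$, $z_0=x$ and $\eta=\kappa/2$.

Consider $z=x+tu$ with $|t|\le\theta r$, and $v\in[r,2r]$. At a near point $y$, (7) gives $|N(y-z)|\le4\theta r\le v/(4k)$. At a far point $y\in T$,
$$N(y-z)\ge\tfrac\kappa2\|y-x\|-2|t|\ge10kr-2\theta r\ge v .$$
By (3), the integrand in (8) is at least $r/2$ on a set of measure $2\theta r^2$. Hence $\Phi\gtrsim r^3\gtrsim\epsilon^3$.

**Deep ReLU: no smaller exponent is valid.** Let $L=\operatorname{Lip}(h)$. It is at most the product of the norms of the weight matrices, so $\mathbb EL^2<\infty$. Let $R$ be the number of activation patterns of the architecture. The restriction of $h$ to a line has at most $R$ affine pieces.

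On a diameter of $\mathbb B^d$, choose $M\gtrsim1/\epsilon$ disjoint segments of length $2\epsilon$. Let $S_i$ consist of the midpoint $x_i$ of the $i$-th segment, and $T_i$ of its two endpoints. Then $d_{\rm as}(S_i,T_i)=\epsilon$.

If $h$ is affine on the segment, then $F(S_i)\le F(T_i)$ for every $b$. Given $h$, this leaves at most $R$ indices. For these, $F(T_i)\ge2(g(x_i)-L\epsilon)$, so separation requires $0<h(x_i)+b<2L\epsilon$. The margin is at most $L\epsilon$. Integrating first over $b$ gives
$$\sum_{i=1}^M\Phi(S_i,T_i)\lesssim R\,\epsilon^2\,\mathbb EL^2 .$$
So some $i$ has $\Phi(S_i,T_i)\lesssim\epsilon^3$.

If the model is not $1$-wide, all hidden layers have width one. Then $g$ is a monotone function of a linear form, so $\Phi(\{0\},\{y,-y\})=0$ for every $y$, and $\lambda_k=\infty$.

**Hats: the exponent $2$ is valid.** This is the bound of [1], and we include a short proof. Let $\sigma$ be supported in $[-G,G]$, and let $\sigma\ge\sigma_0>0$ on an interval $I$. Apply Lemma 8 with $\epsilon=d_{\rm as}>0$ and $\theta$ small in terms of $\sigma,k,d$.

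Since $\mathbb E(a\cdot x)^2\le1/2$, Markov's inequality gives $|a\cdot x|\le0.9$ with probability at least $1/3$. So with probability at least $1/6$, the vector $a$ satisfies both this bound and (4). For such $a$, consider $c\in[r,2r]$ and $b\in cI-a\cdot x$. These biases lie in $[-1,1]$ when $2\theta G\le0.1$, so the event has probability $\gtrsim r^2$.

Moving from $x$ to a near point changes the argument of $\sigma$ by at most $\theta$. Moving to a far point of $T$ changes it by at least $\kappa/(2\theta)>2G$. As $\sigma$ is Lipschitz, (3) applies with $v=g(x)\ge\sigma_0$. Hence $\Phi\gtrsim\epsilon^2$.

**Hats: no smaller exponent is valid.** Near any of its zeros, $\sigma$ is convex. Near any other point, its maximum is at most twice its minimum. By compactness of the support, there is therefore $t_0>0$ with
$$\sigma(s)\le\sigma(s-t)+\sigma(s+t)\qquad\text{for all }s\in\mathbb R,\ |t|\le t_0 .$$

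Fix $a,y$ with $|a\cdot y|\le\epsilon$. Then $g(0)>g(y)+g(-y)$ requires $c<\epsilon/t_0$. Also $\mathbb E_b\,g(0)\le\frac c2\int\sigma$. It follows that
$$\mathbb E_{b,c}\,[g(0)-g(y)-g(-y)]_+\lesssim\epsilon^2. \tag{9}$$
Taking $S=\{0\}$ and $T=\{y,-y\}$ with $\|y\|=\epsilon$ gives $\lambda_k\ge2$. ∎

### A.5 Proof of Lemma 5

We first find a $1$-Lipschitz function $f:X\to[0,2]$ with $\langle f,\mu\rangle\ge d_{\rm as}$, where $\langle f,\mu\rangle=\int f\,d\mu$. Linear programming duality for bipartite matching gives numbers $\alpha_x$ and $\beta_y\ge0$ with
$$\alpha_x-\beta_y\le\|x-y\|,\qquad\sum_{x\in S}\alpha_x-\sum_{y\in T}\beta_y=d_{\rm as}.$$
Since $|S|\le|T|$, subtracting $\min_y\beta_y$ from all these numbers does not decrease the objective. So we may assume $\min_y\beta_y=0$, and then $\alpha_x\le2$. The function
$$f(z)=\min\Big\{2,\ \min_{y\in T}\big(\beta_y+\|z-y\|\big)\Big\}$$
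satisfies $f(x)\ge\alpha_x$ and $f(y)\le\beta_y$, as required.

Choose $J\ge0$ with $\rho\le2^{-J-1}<2\rho$. For $0\le i\le J$, choose any $r_i\in[2^{-i-1},2^{-i}]$. Define
$$\mu_{J+1}=\mu,\qquad\mu_i=P_{r_i}\mu_{i+1}.$$
Because the kernels commute, $\mu_i$ is the image of $P_{r_i}\mu$ under a Markov kernel. Its positive part therefore has mass at most $D(r_i)$. The positive part of $\mu_{J+1}$ has mass at most $|S|$.

Put $t_i=4\cdot2^{-i}$ and $f_i=[f-t_i]_+$, so that $f_0=0$. Let $P^*_r$ denote the action of $P_r$ on functions. The value $P_{r_i}^*f_i(z)$ is an average of $f_i$ over points within distance $2r_i\le t_i/2$ of $z$. Hence
$$[f-\tfrac32t_i]_+\le P_{r_i}^*f_i\le[f-\tfrac12t_i]_+=f_{i+1},$$
and so $0\le f_{i+1}-P_{r_i}^*f_i\le t_i$. Also $0\le f-f_{J+1}\le t_{J+1}$. Since $\langle P_{r_i}^*f_i,\mu_{i+1}\rangle=\langle f_i,\mu_i\rangle$, telescoping gives
$$\begin{aligned}
\langle f,\mu\rangle&=\langle f-f_{J+1},\mu\rangle+\sum_{i=0}^J\langle f_{i+1}-P_{r_i}^*f_i,\ \mu_{i+1}\rangle\\
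&\le6\cdot2^{-J}|S|+8\sum_{i=1}^J2^{-i}D(r_i).
\end{aligned}$$
Averaging each $r_i$ over its interval, and using $2^{-J}<4\rho$, proves (1).

For (2), assume $d_{\rm as}>0$ and take $\rho=d_{\rm as}/(48|S|)\le1/24$. Then (1) gives $\int_\rho^1D\ge d_{\rm as}/32$, and $r^s\ge\rho^s$ on this interval. ∎

### A.6 Proof of Theorem 4

**Part 1.** For small $\epsilon$, choose $M\gtrsim\epsilon^{-d}$ points $x_i\in\mathbb B^d$ at mutual distances at least $\epsilon$. Let
$$W_i=\{y\in\mathbb B^d:\|y-x_i\|\ge\epsilon\}.$$
Take a sequence in $W_i$ that starts at distance exactly $\epsilon$ from $x_i$ and lists every point of a countable dense subset infinitely often. Let $T_{i,n}$ consist of its first $n$ terms. Then $d_{\rm as}(\{x_i\},T_{i,n})=\epsilon$.

If $g$ is $L$-Lipschitz, the violation on this pair is at most $L\epsilon$. Moreover, $F(T_{i,n})\to\infty$ unless $g$ vanishes on $W_i$. Let $A_i$ be the event that $g(x_i)>0$ and $g$ vanishes on $W_i$. These events are disjoint, since $x_l\in W_i$ for $l\ne i$. With $A=\bigcup_iA_i$, dominated convergence gives
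$$\sum_{i=1}^M\lim_{n\to\infty}\Phi(\{x_i\},T_{i,n})\le\epsilon\,\mathbb E[L\mathbf 1_A]. \tag{10}$$
Taking $L=\operatorname{Lip}(g)$, we find $i$ and $n$ with $\Phi\lesssim\epsilon^{d+1}$.

**Part 2.** Now take $L=\operatorname{Lip}(h)$. On $A_i$, every point of $\mathbb B^d$ is within $2\epsilon$ of a zero of $g$. So $A$ implies $0<\max_{\mathbb B^d}h+b\le2L\epsilon$. Given $h$, this has probability $\lesssim L\epsilon$. The right side of (10) is thus $\lesssim\epsilon^2\,\mathbb EL^2$, and some pair has $\Phi\lesssim\epsilon^{d+2}$.

**Part 3.** We record a slightly more general estimate. Let $N$ be continuous with $\frac12\|y\|\le N(y)\le(\sqrt d+1)\|y\|$. Let $P_v$ send $\delta_y$ to the probability measure on $\mathbb R^d$ with density proportional to $z\mapsto[v-N(y-z)]_+$.

These kernels are convolutions, so they commute. The kernel $P_v$ moves mass by at most $2v$, and its normalizing constant is $\gtrsim v^{d+1}$. For $v\le1$, the measure $P_v\mu$ is supported in $3\mathbb B^d$. With $F_{z,v}$ as in Lemma 9, we obtain
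$$\int_{3\mathbb B^d}[F_{z,v}(S)-F_{z,v}(T)]_+\,dz\gtrsim v^{d+1}D(v). \tag{11}$$

Take $N=\|\cdot\|_1$. For each $\delta>0$, the density of $v$ is at least $C_\delta v^{\delta-1}$ with $C_\delta>0$. Hence $\Phi\gtrsim C_\delta\int_0^1v^{d+\delta}D(v)\,dv$. By (2), the exponent $d+1+\delta$ is valid. Part 1 gives the matching lower bound. ∎

### A.7 Proof of Theorem 6

**Part 1.** For $b=r^2/2-1$ and $a,y\in\mathbb S^{d-1}$,
$$[a\cdot y+b]_+=\tfrac12\big[r^2-\|a-y\|^2\big]_+ .$$
Its mean $m_r$ over $a$ is independent of $y$. For $r\le1$, restricting to $\|a-y\|\le r/2$ shows that $m_r\gtrsim r^{d+1}$. Dividing by $m_r$ defines a symmetric Markov kernel $P_r$ that moves mass by at most $r$.

The kernel of $P_rP_{r'}$ is invariant under applying the same orthogonal map to both arguments. Any two points of the sphere are exchanged by a reflection, so this kernel is symmetric. Therefore $P_rP_{r'}=P_{r'}P_r$.

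Since $db=r\,dr$,
$$\Phi(S,T)\ge\frac12\int_0^1m_rD(r)\,r\,dr\gtrsim\int_0^1r^{d+2}D(r)\,dr .$$
By (2), the exponent $d+3$ is valid for all cardinalities. In particular, $C_k=\Omega_d(k^{-(d+2)})$.

Conversely, $\lambda_\infty\ge\lambda_d=d+3$ by Theorem 2. For the constant, take the simplex pair of A.2 with $j=d$, and repeat every element $n=\lfloor k/d\rfloor$ times. This pair has $d_{\rm as}=n\epsilon$ and $\Phi=O_d(n\epsilon^{d+3})$. Hence $C_k=O_d(k^{-(d+2)})$.

**Part 2, $d$-wide networks.** Apply Lemma 9 with $p=d$, the standard basis and $\eta=1/2$. Then $Z=3\mathbb B^d$, and (7) gives $\frac12\|y\|\le N(y)\le(\sqrt d+1)\|y\|$. By (8) and (11),
$$\Phi\gtrsim\int_0^1v^{d+1}D(v)\,dv .$$
By (2), the exponent $d+2$ is valid. Theorem 4(2) shows that no smaller exponent is.

**Part 2, other networks.** Count the scalar output as a final layer, of width $1<d$. Since the network is not $d$-wide, its first layer of width different from $d$ has width less than $d$. So $g$ factors through a map
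$$B\circ(\mathrm{ReLU}\circ B_l)\circ\dots\circ(\mathrm{ReLU}\circ B_1),\qquad l\ge0 .$$
Here the $B_i$ are almost surely invertible affine maps of $\mathbb R^d$, and $B$ is a non-injective affine map.

Following [8], we show that from every point there is a path to infinity along which this map is constant. This property holds for $B$, and it is preserved by precomposition with an invertible affine map. Suppose it holds for $\Psi$, and consider $\Psi\circ\mathrm{ReLU}$. From a point with a non-positive coordinate, send that coordinate to $-\infty$. From any other point, follow the path for $\Psi$. If it reaches the boundary of the positive orthant, continue from there as in the first case. This proves the claim by induction.

Thus $g$ almost surely takes the value $g(0)$ somewhere on $\mathbb S^{d-1}$. Let $T_n$ consist of the first $n$ terms of a sequence that lists each point of a countable dense subset of the sphere infinitely often. If $g(0)>0$, then $F(T_n)\to\infty$. By dominated convergence, $\Phi(\{0\},T_n)\to0$, while $d_{\rm as}(\{0\},T_n)=1$. Hence $\lambda_\infty=\infty$.

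**Part 3.** Let $S=\{0\}$, and let $T$ be a regular $2n$-gon on a great circle of $\mathbb S^{d-1}$. Then $d_{\rm as}=1$. For every $a$, this circle contains a point orthogonal to $a$. So some vertex $y$ has $|a\cdot y|\le\pi/(2n)$, and $-y$ is also a vertex. Applying (9) for each $a$ gives $\Phi\lesssim n^{-2}$. ∎

### A.8 Proof of Theorem 7

**Lower bound.** A constant feature separates no pair, so we may normalize every neuron to have $\|a\|=1$. Apply a uniformly random rotation to the simplex pair of A.2. A fixed neuron separates it with probability at most that of (5), where now $a$ is uniform and $b$ is fixed.

The first condition in (5) has probability $\lesssim\epsilon^{j-1}$. Given such a value of $\Pi_Ua$, the component of $a$ in $U^\perp$ is uniform on a sphere of dimension $d-j$ and radius at least $1/2$. The second condition confines it to a slab of width $\epsilon^2$. Such a slab has probability $\lesssim\epsilon^2$ if $d-j\ge2$, probability $\lesssim\epsilon$ if $d-j=1$, and probability at most $1$ if $d=j$.

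Each neuron therefore succeeds with probability
$$\lesssim\epsilon^{\,j-1+\min\{2,d-j\}}=\epsilon^q .$$
Every rotation must be separated by some neuron, so $m(\epsilon)\gtrsim\epsilon^{-q}$.

**Upper bound for $k\ge d-2$.** Let $\theta=1/(20k)$. For each of the $2k^2$ radii $r$ in Lemma 8, take the features $[r^2-\|y-z\|^2]_+$, with $z$ in a $\theta r$-net of the sphere. On the sphere these are ReLU neurons, and there are $O(\epsilon^{-(d-1)})$ of them.

Given a pair, take $x,r$ from Lemma 8 and a net point $z$ within $\theta r$ of $x$. Its feature vanishes at far points, and is within $4\theta^2r^2$ of $r^2$ at near points. So (3) applies.

**Upper bound for $k\le d-2$.** By (6), there is a constant $C>0$ such that a random neuron separates any given pair with $d_{\rm as}\ge\epsilon/2$ by margin $C\epsilon^2$, with probability $\gtrsim\epsilon^{k+1}$.

Take a $C\epsilon^2/(4k)$-net of the sphere of size $\epsilon^{-O(1)}$. It supports $\epsilon^{-O(1)}$ pairs. By a union bound, $O(\epsilon^{-(k+1)}\log(1/\epsilon))$ independent neurons achieve this margin on all net pairs with $d_{\rm as}\ge\epsilon/2$, with probability at least $1/2$.

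Rounding an arbitrary pair to the net changes both $d_{\rm as}$ and every margin by at most $C\epsilon^2/2$. So for small $\epsilon$ these neurons are $\epsilon$-separating.

**Two layers.** Let $\theta=\kappa/(20k)$. Take the features $[r-|u\cdot y-t|]_+$, where $r$ ranges over the radii in Lemma 8, $u$ over a $\kappa/2$-net of the sphere, and $t$ over $\theta r\mathbb Z\cap[-1,1]$. There are $O(1/\epsilon)$ features, and each uses two hidden neurons.

Given a pair, take $x,r$ from Lemma 8. Some $u$ in the net satisfies (4) with $\kappa/2$ in place of $\kappa$, and some $t$ is within $\theta r$ of $u\cdot x$. The corresponding feature vanishes at the far points of $T$, and is within $2\theta r$ of $r$ at near points. By (3), it separates the pair. ∎
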